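\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\diam}{diam}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title[A quartic bound for mixed Hegselmann-Krause dynamics]{Mixed Hegselmann-Krause dynamics: a quartic time bound, sharp for very stubborn agents in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the mixed Hegselmann-Krause (HK) model, each of $n$ agents moves toward the mean of the opinions within distance $\epsilon$ of its own, held back by a degree of stubbornness that may vary at random. Suppose that at each step every agent is open-minded with probability at least $p$, independently of the past, and then has stubbornness at most $\gamma<1$. We prove that, for $\delta\leq\epsilon$ and in every dimension, all components of the profile have diameter at most $\delta$ after an expected time
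$O\big((n^4+n^2\log(\epsilon/\delta))/((1-\gamma)p)\big)$.
The previous bound was $O\big(n^{10}(\epsilon/\delta)^2/((1-\gamma)^2p)\big)$. We construct systems that attain our bound up to an absolute constant when $\delta\leq\epsilon/2$, the dimension is at least $n$, and $\gamma$ is close enough to $1$ in terms of $n$ and $\delta/\epsilon$. On the line we obtain a bound cubic in $n$ for fixed $p$ and $\gamma$. For the asynchronous HK model on the line, the same argument lowers the known bound $O(n^5+n^3(\epsilon/\delta)^2)$ to $O(n^4+n\log(\epsilon/\delta))$.
\end{abstract}

\maketitle

\section{introduction}
The Hegselmann-Krause (HK) model \cite{hk} describes finitely many agents who listen only to opinions within a confidence bound $\epsilon>0$ of their own. An updating agent adopts the mean of those opinions. In the mixed model of Li \cite{mhk}, studied by Chazelle and Wang \cite{cw} as the inertial HK system, an agent may go only part of the way. With $[n]=\{1,\ldots,n\}$ and opinions $x_i(t)\in\mathbf{R}^d$, the rule is
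\begin{equation}\label{model}
x_i(t+1)=\alpha_i(t)x_i(t)+\frac{1-\alpha_i(t)}{|N_i(t)|}\sum_{j\in N_i(t)}x_j(t),
\end{equation}
where $N_i(t)=\{j\in[n]:\norm{x_i(t)-x_j(t)}\leq\epsilon\}$, the norm is Euclidean, and $\alpha_i(t)\in[0,1]$ is the degree of stubbornness. The members of $U_t=\{i:\alpha_i(t)<1\}$ are called open-minded. Two special cases are
\begin{itemize}
\item the synchronous HK model, where every $\alpha_i(t)$ is $0$, and
\item the asynchronous HK model, where $U_t$ consists of one uniformly chosen agent, whose stubbornness is $0$.
\end{itemize}

\begin{definition}
The \emph{profile} $\mathscr{G}(t)$ is the graph on $[n]$ whose edge set $\mathscr{E}(t)$ consists of the pairs of distinct agents at distance at most $\epsilon$. A component is \emph{$\delta$-trivial} if its opinions have diameter at most $\delta$. Let $\mathscr{B}_\delta$ be the set of times at which some component is not $\delta$-trivial, and let $\tau_\delta=\inf\{t\geq0:t\notin\mathscr{B}_\delta\}$.
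\end{definition}

Our starting point is the following result.

\begin{theorem}[\cite{nd}]\label{old}
Let the sets $U_t$ be identically distributed, each drawn independently of the past. Suppose that $[n]$ has a partition each of whose blocks equals $U_0$ with probability at least $p>0$, and let $\gamma<1$ be a constant. If $\limsup_t\max_{i\in U_t}\alpha_i(t)<\gamma$ almost surely (a.s.), then $\tau_\delta<\infty$ a.s. If $\alpha_i(t)\leq\gamma$ for all $t$ and all $i\in U_t$, then the opinions converge a.s. and
$$E(\tau_\delta)\leq\frac{n^{10}}{8(1-\gamma)^2p}\Big(\frac{\epsilon}{\delta}\Big)^2.$$
\end{theorem}

The qualitative statements were extended to social graphs in \cite{mhk2}. Better time bounds are known in the two special cases. The synchronous model freezes in $O(n^4)$ steps in every dimension, as shown by Martinsson \cite{mar}, and in $O(n^3)$ steps on the line \cite{bbcn,mt}. The quadratic lower bounds of \cite{bbcn,wh} were recently raised to $\Omega(n^3)$, already on the line, by Ye and Goel \cite{yg}. For the asynchronous model, Touri and Langbort \cite{tl} proved a.s. convergence whenever the conditional selection probabilities are bounded below. Etesami and Ba\c{s}ar \cite{eb} proved $E(\tau_\delta)=O(n^9(\epsilon/\delta)^2)$, and Berenbrink et al. \cite{ber} improved this to $O(n^5+n^3(\epsilon/\delta)^2)$.

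This paper determines, up to an absolute constant, the least $C(n,\delta/\epsilon)$ for which the last bound of Theorem \ref{old} can be replaced by $C(n,\delta/\epsilon)/((1-\gamma)p)$ for all $d$, $\gamma$ and $p$, where $\delta\leq\epsilon/2$.

\section{main results}
Let $(\mathscr{F}_t)$ be a filtration such that $x(t)$ is $\mathscr{F}_t$-measurable and $\alpha(t)$ is $\mathscr{F}_{t+1}$-measurable, and put
$$q_t=\min_{i\in[n]}E\big(1-\alpha_i(t)\mid\mathscr{F}_t\big).$$
The degrees of stubbornness may depend on the past and on each other in any way. We assume $n\geq2$ throughout.

\begin{theorem}\label{upper}
For every dimension $d$ and every $0<\delta\leq\epsilon$,
$$E\Big(\sum_{t\in\mathscr{B}_\delta}q_t\Big)\leq865\,n^4+13\,n^2\log(\epsilon/\delta).$$
In particular, if $q_t\geq q$ for all $t$ and a constant $q>0$, then
$$E(\tau_\delta)\leq E|\mathscr{B}_\delta|\leq\frac{865\,n^4+13\,n^2\log(\epsilon/\delta)}{q}.$$
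\end{theorem}

Under the second hypothesis of Theorem \ref{old} one can take $q=(1-\gamma)p$. For the asynchronous model $q=1/n$, which gives $O(n^5+n^3\log(\epsilon/\delta))$.

\begin{corollary}\label{cor}
On the event $\{\sum_tq_t=\infty\}$, a.s. $\tau_\delta<\infty$ for all $\delta>0$. On the event $\{\liminf_tq_t>0\}$, a.s. the profile is eventually constant and each of its components converges to a consensus. The latter event has probability one under either hypothesis of Theorem \ref{old}.
\end{corollary}

The main work of the paper is to show that both terms in Theorem \ref{upper} are needed.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ with the following property. Let $d\geq n$ and $0<\delta\leq\epsilon/2$. Then there is $\gamma_0=\gamma_0(n,\delta/\epsilon)<1$ such that, for every $\gamma\in[\gamma_0,1)$, some initial opinions and some deterministic $\alpha_i(t)\in[0,\gamma]$ give
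$$\tau_\delta\geq c\,\frac{n^4+n^2\log(\epsilon/\delta)}{1-\gamma}.$$
\end{theorem}

Here $U_t=[n]$ at all times. If the next step of this schedule is carried out with probability $p$, and otherwise $U_t=\varnothing$, then the expected time is multiplied by $1/p$. So in this range of $d$, $\delta$ and $\gamma$, the worst case of $E(\tau_\delta)$ under the second hypothesis of Theorem \ref{old} is
$$\Theta\Big(\frac{n^4+n^2\log(\epsilon/\delta)}{(1-\gamma)p}\Big).$$
For scalar opinions there is a second upper bound.

\begin{theorem}\label{line}
Let $d=1$ and $0<\delta\leq\epsilon$. Suppose that $q\leq E(1-\alpha_i(t)\mid\mathscr{F}_t)\leq\bar q$ for all $i$ and $t$, where $0<q\leq\bar q\leq1$ are constants. Then, for an absolute constant $C$,
$$E(\tau_\delta)\leq C\Big(\frac{\bar q\,n^3}{q^2}+\frac{\log(\epsilon/\delta)}{q}\Big).$$
In particular, $E(\tau_\delta)=O(n^4+n\log(\epsilon/\delta))$ for the asynchronous HK model on the line.
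\end{theorem}

The case $q=\bar q=1$ is the synchronous model, so the exponent $3$ cannot be lowered \cite{yg}.

\section{the mixed model}
By scaling we take $\epsilon=1$. We say that $i$ \emph{sees} $j$ if $j\in N_i$. The \emph{rate} of $i$ is $\lambda_i=1-\alpha_i$, and its \emph{target} $m_i$ is the mean of the opinions it sees. Write $n_i=|N_i|$ and $f_i=m_i-x_i$, so that $i$ is displaced by $\Delta_i=\lambda_if_i$. We use the standard energy and its active part (see \cite{cw,mhk,mar}),
$$Z=\sum_{i<j}\norm{x_i-x_j}^2\wedge1,\qquad W=\sum_{ij\in\mathscr{E}}\norm{x_i-x_j}^2.$$
Note that $0\leq Z\leq\binom n2$ and that $Z-W$ is an integer.

\begin{definition}
Let $B_i=\{j:\norm{x_i-x_j}\leq1/2\}$. Agent $i$ is \emph{dense} if $|B_i|\geq n_i/2$. Put $w_i=n_i$ if $i$ is dense and $w_i=1$ otherwise, and let $D=\sum_iw_i\norm{f_i}^2$.
\end{definition}

The first lemma is a variant of the energy inequality of \cite{cw,mhk} that gains a factor $n_i$ at dense agents even when their rate is $1$. Its right side is linear in the rates, so correlations between them play no role.

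\begin{lemma}\label{drop}
$Z(t)-Z(t+1)\geq\frac1{13}\sum_i\lambda_iw_i\norm{f_i}^2$, the right side being evaluated at time $t$.
\end{lemma}

\begin{proof}
Put $s_{ij}=\norm{\Delta_i+\Delta_j}^2$ and $\Gamma=\sum_i\sum_{j\in N_i}s_{ij}$. The contribution to $Z$ of a pair outside $\mathscr{E}(t)$ cannot increase. Using the parallelogram law in the last line,
\begin{align*}
Z(t)-Z(t+1)&\geq\sum_{ij\in\mathscr{E}(t)}\big(\norm{x_i-x_j}^2-\norm{x_i-x_j+\Delta_i-\Delta_j}^2\big)\\
&=2\sum_in_i\langle f_i,\Delta_i\rangle-\frac12\sum_i\sum_{j\in N_i}\norm{\Delta_i-\Delta_j}^2\\
&=2\sum_in_i\lambda_i(1-\lambda_i)\norm{f_i}^2+\frac\Gamma2.
\end{align*}
It is therefore enough to prove $\sum_iw_i\norm{\Delta_i}^2\leq\frac{13}2\Gamma$.

Let $i$ be dense and $j,k\in B_i$. These three agents see each other. From
$2\Delta_i=(\Delta_i+\Delta_j)+(\Delta_i+\Delta_k)-(\Delta_j+\Delta_k)$
we get $4\norm{\Delta_i}^2\leq3(s_{ij}+s_{ik}+s_{jk})$. Summing over $j,k$ and dividing by $|B_i|$,
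$$2n_i\norm{\Delta_i}^2\leq6\sum_{j\in B_i}s_{ij}+\frac3{|B_i|}\sum_{j,k\in B_i}s_{jk}.$$
If $i$ is dense and $j\in B_i$, then $i\in B_j$ and $B_j\subset N_i$, so $|B_i|\geq|B_j|/2$. For fixed $j$, the sum of $1/|B_i|$ over these $i$ is thus at most $2$. Hence $\sum_{i\text{ dense}}n_i\norm{\Delta_i}^2\leq6\Gamma$. The diagonal terms of $\Gamma$ give $\sum_i\norm{\Delta_i}^2\leq\Gamma/4$, which covers the other agents.
\end{proof}

The next lemma combines Martinsson's comparison of active energy with diameter \cite{mar} and the case distinction at edge length $1/2$ used in \cite{ber}.

\begin{lemma}\label{size}
If some edge is longer than $1/2$, then $D\geq\rho:=1/(132n^2)$. Otherwise every component is complete and $D=W$.
\end{lemma}

\begin{proof}
If no edge is longer than $1/2$, then seeing is transitive. So each component $G$ is complete, and its agents are dense and share a target $m$. The identity $|G|\sum_{i\in G}\norm{x_i-m}^2=\sum_{i<j\text{ in }G}\norm{x_i-x_j}^2$ gives $D=W$.

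Otherwise, let $G$ be a component whose opinions have diameter $R>1/2$, and let $W_G$ be its contribution to $W$. Join two agents at distance $R$ by a shortest path, with $k$ edges. Then $R\leq k\leq n$. If $k=1$, then $W_G\geq R^2\geq R/2$. If $k\geq2$, any two consecutive edges have total length above $1$, so $W_G\geq\lfloor k/2\rfloor/2\geq k/6$. In both cases $R\leq6W_G$.

For any $\ell\in G$,
$$W_G=-\sum_{i\in G}n_i\langle f_i,x_i-x_\ell\rangle\leq R\sum_{i\in G}n_i\norm{f_i}\leq R\Big(D\sum_{i\in G}\frac{n_i^2}{w_i}\Big)^{1/2}.$$
Dense agents contribute at most $n^2$ to the last sum. Every other agent satisfies $\sum_{j\in N_i}\norm{x_i-x_j}^2\geq n_i/8$, so these agents contribute at most $16nW_G$. Therefore
$$1\leq D\,\frac{R^2(n^2+16nW_G)}{W_G^2}\leq D(36n^2+96nR)\leq132n^2D.$$
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{upper}]
With $\{z\}$ the fractional part of $z$, define
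$$\varphi(z)=\min\big(\rho,\max(\{z\},\delta^2)\big),\qquad\Phi(t)=\int_0^{Z(t)}\frac{dz}{\varphi(z)}.$$
Then $\Phi$ is nonnegative and nonincreasing, and
$$\Phi(0)\leq\binom n2\int_0^1\frac{dz}{\varphi(z)}\leq\frac{n^2}2\big(132n^2+1+2\log(1/\delta)\big).$$
Let $t\in\mathscr{B}_\delta$, and let $X\leq D/13$ be the right side in Lemma \ref{drop}. We claim that $\varphi\leq D$ on $[Z(t)-X,Z(t)]$. This is clear if $D\geq\rho$. If $D<\rho$, then Lemma \ref{size} gives $\delta^2<W=D<1$. Hence $\{Z(t)\}=D$, and all fractional parts in the interval are at most $D$, which proves the claim.

It follows that $\Phi(t)-\Phi(t+1)\geq X/D$. The event $\{t\in\mathscr{B}_\delta\}$ belongs to $\mathscr{F}_t$, and on it $E(X/D\mid\mathscr{F}_t)\geq q_t/13$. Taking expectations and summing over $t$ proves the theorem.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
By Theorem \ref{upper}, a.s. $\sum_{t\in\mathscr{B}_\delta}q_t<\infty$ for all $\delta>0$. This proves the first statement, and shows that every $\mathscr{B}_\delta$ is finite when $\liminf q_t>0$.

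We then argue as in \cite{nd}. Suppose that $t,t+1\notin\mathscr{B}_{1/4}$. Each agent stays in the convex hull of its component, so no component splits. A new edge between two components would be longer than $1/2$, which is impossible. So the profile is eventually constant, and the convex hulls of each component are nested with diameters tending to $0$.

Finally, in the setting of Theorem \ref{old}, let $J_t\in\mathscr{F}_{t+1}$ be the event that $\gamma<\alpha_i(t)<1$ for some $i$. Then $q_t\geq(1-\gamma)(p-P(J_t\mid\mathscr{F}_t))$. Only finitely many $J_t$ occur a.s., so $\sum_tP(J_t\mid\mathscr{F}_t)<\infty$ a.s. by L\'evy's extension of the Borel-Cantelli lemma. Hence $\liminf q_t\geq(1-\gamma)p$.
\end{proof}

We turn to the lower bound. When $\gamma$ is near $1$ the dynamics has two time scales, which the following notion separates.

\begin{definition}
A \emph{move} is one step of \eqref{model} with any rates in $[0,1]$. Agents not mentioned in a move have rate $0$. A \emph{wait} of duration $s$ is a solution of $\dot x_i=f_i$, $i\in[n]$, whose profile is constant on $[0,s]$. A \emph{script} is an initial configuration followed by finitely many moves and waits. Its \emph{duration} is the total duration of its waits. It is \emph{$\delta$-active} if each of its configurations has a component of diameter at least $2\delta$.
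\end{definition}

\begin{lemma}\label{real}
Suppose that a $\delta$-active script has duration $S$. Then for all sufficiently small $q>0$ there is a trajectory of \eqref{model} with the same agents, all rates in $[q,1]$, and $\tau_\delta\geq S/q$.
\end{lemma}

\begin{proof}
By compactness, the distances between nonadjacent agents in the script are bounded below by a number greater than $1$. Multiply all opinions by a factor in $(3/4,1)$ close to $1$. This gives a script with the same profiles in which no distance equals $1$, so the profile is constant near each of its configurations.

Replace each rate $\lambda_i$ in a move by $\max(\lambda_i,q)$. Replace each wait of duration $s$ by $\lceil s/q\rceil$ steps with all rates $q$, which is Euler's scheme for the linear equation of that wait. By induction on the finitely many operations, the resulting trajectory converges uniformly to the script as $q\to0$, and has the same profiles for small $q$. It therefore has a component of diameter above $\delta$ for at least $S/q$ steps. Afterwards, use any rates in $[q,1]$.
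\end{proof}

Here is the idea of the construction. A dumbbell of order $M$ agents can wait for a time of order $M^2$ while losing only a bounded amount of energy. We stretch it back by discharging one of $M$ small cells. When all cells are spent, we recharge them simultaneously, and this uses up only a bounded number of agents. So order $M$ agents pay for $M^2$ waits. We first specify what the cells deliver.

\begin{definition}
Fix an integer $M$ and a unit vector $e$, and identify the \emph{axis} $\mathbf{R}e$ with $\mathbf{R}$. A \emph{load} is a set of at most $3M$ agents on the axis with a distinguished agent $a$. A \emph{driven script} is a finite sequence of moves, waits and at most $M^2$ pulls of the load, all symmetric about a point $y_0\leq-10$. A \emph{pull} is a finite sequence of operations of two kinds:
\begin{itemize}
\item $a$ is slid any distance to the right, and its mirror image to the left;
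\item a move is made in which $a$ and its mirror image have rate $0$.
\end{itemize}
At all times, including during slides, we require that
\begin{itemize}
\item[(L1)] $x_a\in[-0.42,-0.38]$, and every other agent is strictly to the left of $a$ and lies in $(-\infty,-1]\cup[-0.42,-0.38]$;
\item[(L2)] $\sum_{j\in N_a}(x_a-x_j)\leq10$.
\end{itemize}
Duration and $\delta$-activity are defined as for scripts.
\end{definition}

\begin{lemma}\label{engine}
There are absolute constants $C_0$ and $M_0$ such that, for $M\geq M_0$, every $\delta$-active driven script yields a $\delta$-active script of the same duration with at most $C_0M$ agents, in some Euclidean space.
\end{lemma}

\begin{proof}
Let $S$ be the duration. We add agents that produce the slides by ordinary moves and do not otherwise affect the load. Adding agents can only enlarge components, so $\delta$-activity is kept.

Let $K$ be a large even absolute constant, and let $M\geq K$. We write $x\approx x'$ if $\norm{x-x'}=O(1/K)$, with an implied constant independent of $K$, of $M$ and of the driven script. We check in Step 6 that these errors do not accumulate.

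\smallskip\noindent\emph{Step 1: twins and latches.}
A \emph{twin} with center $z$ and width $\eta>0$ consists of two equal groups of agents at $z\pm\eta e_*$. Here $e_*$ is a unit vector reserved for this twin and orthogonal to all other directions of the construction. The two halves always receive the same rate. By symmetry every other agent keeps $e_*$-coordinate $0$, and sees both halves or neither. All widths start at $1/K$. The halves have the same target, so a move at rate $\lambda$ multiplies the width by $1-\lambda$, and a wait of duration $s$ multiplies it by $\exp(-s)$. If the twin sees nobody else, its center stays fixed.

Let $s$ be the total duration of the waits still to come. A set $Y$ of other agents is \emph{latched} to the twin if
\begin{equation}\label{latch}
1-\eta^2\exp(-2s)<\norm{x-z}^2<1\quad\text{for all $x$ in the convex hull of $Y$.}
\end{equation}
The squared distance from such an $x$ to either half is $\norm{x-z}^2+\eta^2>1$, so $Y$ does not see the twin. Suppose that neither $Y$ nor the twin sees anyone else. Then \eqref{latch} survives waits, because $\eta\exp(-s)$ is constant and the hull of $Y$ shrinks. Moreover, a move of the twin at a rate close enough to $1$, but below $1$, brings it into the sight of all of $Y$. We call this \emph{opening} the twin.

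\smallskip\noindent\emph{Step 2: the engine.}
Take orthonormal vectors $e,e',e'',e_1,\ldots,e_M$, and put
$$h(y)=ye+\sqrt{0.4791}\,e',\qquad r_k(y)=h(y)+0.72e_k,\qquad z_k=h(0)+1.68e_k.$$
The engine has the following parts. A group of agents with a common opinion is identified with that opinion.
\begin{itemize}
\item For each $k\in[M]$, a \emph{cell} consisting of a group $u_k$ of $K$ agents, a twin $v_k$ of $K^2$ agents, and a twin $g_k$ of $3K^3$ agents with center $z_k$. Both $u_k$ and $v_k$ will stay within $O(1/K)$ of the line $r_k$.
\item The \emph{hand}, a group of $4K^3$ agents, which will stay within $O(1/K)$ of the line $h$.
\item Two \emph{carriers} $H^\pm$, initially groups of $K^5M$ agents each, which will stay within $O(1/K)$ of the strips $\{h(y)\pm\zeta e'':y\in\mathbf{R},\ 0.9\leq\zeta\leq1.1\}$.
\item At most $68M$ \emph{rings}. A ring consists of eight twins of $K^4$ agents each, centered at the vertices of a regular octagon with squared side $1-K^{-2}\exp(-2S)$. The octagon is parallel to a plane spanned by two new orthogonal directions reserved for this ring. Its center lies in one of the strips and is specified below.
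\end{itemize}
We add this engine, its image under the map that fixes the axis and negates its orthogonal complement, and the mirror images of both in the hyperplane $\langle x,e\rangle=y_0$. Every operation is performed in all four copies at once. By symmetry the load stays on the axis. The agents of the first copy will have $e'$-coordinate above $0.6$ and $e$-coordinate above $-1$, so different copies never see each other. All statements, including those on reserved directions, refer to the first copy and the load.

We shall use the identities
\begin{align}
\norm{r_k(y)-z_k}^2&=1+y^2-0.28^2,\label{dg}\\
\norm{r_k(y)-y'e}^2&=1+(y-y')^2-0.05^2,\label{da}\\
\norm{r_k(y)-h(y')}^2&=0.5184+(y-y')^2.\label{dh}
\end{align}
Distinct lines $r_k$ are $0.72\sqrt2>1.01$ apart. The point $z_k$ is more than $1.6$ away from the axis, the line $h$, the strips and the other cells. Each strip is more than $1.1$ away from the other strip, the axis and the lines $r_k$. So a cell never sees another cell or a carrier, and a carrier sees no outsiders except possibly the hand and rings.

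An unused ring has circumradius above $1.3$, so it sees no agent outside itself. Its twins do not see each other, since their widths are at least $K^{-1}\exp(-S)$.

Cell $k$ is
\begin{itemize}
\item \emph{charged} if $u_k\approx r_k(-0.5)$, $v_k\approx r_k(0.5)$ and $u_k$ is latched to $v_k$;
\item \emph{spent} if $u_k,v_k\approx r_k(0.28)$ and $u_k\cup v_k$ is latched to $g_k$.
\end{itemize}
The engine is \emph{at rest} if every cell is charged or spent, the hand is $\approx h(2)$, $H^\pm\approx h(2)\pm1.1e''$, and every ring is unused or has become part of a carrier. By \eqref{da} and (L1), an engine at rest does not see the load. Its components are the hand, the carriers, the twins $g_k$, the twins of unused rings, $u_k$ and $v_k$ for charged cells, and $u_k\cup v_k$ for spent cells. By Step 1 it stays at rest, with the same profile, during the waits of the load. We start at rest with all cells charged.

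\smallskip\noindent\emph{Step 3: moving the hand.}
Let $H$ be a carrier, and let $o$ be a point of its strip with $\norm{H-o}\leq0.21$. We use one ring centered at $o$ to bring $H$ to $\approx o$.

Move the ring at rate $1$. Its twins collapse to the vertices of the octagon, and adjacent vertices now see each other. When the circumradius is $R$, an outside agent at $x$ has squared distance $R^2+\norm{x-o}^2$ from every vertex. Among outside agents, those of $H$ are strictly the nearest to $o$. Put $R_0=(1-\norm{H-o}^2)^{1/2}>0.97$. While $R>R_0$, each vertex sees only itself and the two adjacent vertices, so a move of the ring at rate $\lambda$ multiplies $R$ by $1-\lambda(2-\sqrt2)/3$. (Shrinking regular polygons also appear in \cite{bbcn}.) In finitely many moves we reach $R=R_0$. The ring now sees $H$ and no other outside agent.

The mean of the outside agents seen by $H$ is within $1/K$ of $o$, whether or not the hand is among them. Move $H$ at rate $1$ until $\norm{H-o}\leq2/K$. The distance to $o$ decreases in these moves, so the ring remains in sight. Then move the ring at rate $1$. Because $H$ is much larger, every agent of the ring lands $\approx o$.

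In all our applications the distance from $o$ to the hand is below $0.95$ or above $1.05$. So $H$ and the ring now have the same neighbors. A joint move at rate $1$ merges them into one group $\approx o$, which is the new carrier.

Now suppose that the hand is $\approx h(y)$, that $H^\pm\approx h(y)\pm0.9e''$, and that $|y-y'|\leq0.2$. Use two rings to bring $H^\pm$ to $\approx h(y')\pm0.9e''$. The hand sees both carriers, they have equal sizes, and it sees at most $K^4M$ other agents. A move of the hand at rate $1$ therefore takes it to $\approx h(y')$. Two rings also move the carriers between $h(2)\pm1.1e''$ and $h(2)\pm0.9e''$, in either direction. Thus the hand can leave its rest position, travel along $h$ and return, while the cells and the load stay fixed.

\smallskip\noindent\emph{Step 4: a pull spends one cell.}
Let the engine be at rest with cell $k$ charged. Open $v_k$. In all moves of $u_k$ in this step, it sees only itself, $v_k$ and possibly $a$. Its target is then within $O(1/K)$ of the center of $v_k$. Hence $u_k$ stays in the convex hull of its starting point and a ball of radius $O(1/K)$ about that center, however many moves it makes.

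The segment from $u_k$ to its target passes $\approx r_k(x_a)$, where the distance to $a$ is below $1$, and ends at distance above $1$ from $a$. Choose the rate so that $u_k$ lands on the last point of this segment at distance exactly $1$ from $a$. By \eqref{da},
\begin{equation}\label{contact}
\norm{u_k-x_ae}=1\quad\text{and}\quad u_k\approx r_k(x_a+0.05).
\end{equation}
In this position $u_k$ sees $v_k$ and $a$. It sees no other agent of the load, since these lie strictly to the left of $a$. It does not see $g_k$, by \eqref{dg} and $x_a+0.05\leq-0.33$. So while \eqref{contact} holds, the moves of the load that belong to the pull can be performed unchanged.

Agent $a$ sees $u_k$ and its image across the axis, and no other added agent. By (L2), its target lies on the axis to its right, at distance at least
$$\frac{2K\cdot0.04-10}{3M+2K}\geq\frac1{5M}.$$
So one move takes $a$ to the right by any prescribed positive amount up to $1/(5M)$. Its distance to $u_k$ is then below $1$, and one move of $u_k$ restores \eqref{contact}. Repeating these two moves realizes any slide.

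At the end of the pull, the segment from $u_k$ to its target passes $\approx r_k(0)$ and ends $\approx r_k(0.5)$. By \eqref{dg} and continuity, one move takes $u_k$ to a point $\approx r_k(0.28)$ at which it is latched to $g_k$. If $z$ is the center of $v_k$, then
$$\langle z-u_k,u_k-z_k\rangle=0.22\cdot0.28+O(1/K)>0.$$
So every point of the segment $[u_k,z]$ is at least as far from $z_k$ as $u_k$ is. Move $v_k$ repeatedly at rate $1/2$. Its center stays on this segment, it sees only itself and $u_k$, and its agents converge to $u_k$. Condition \eqref{latch} is open, so after finitely many moves the cell is spent. The width of $v_k$ is still positive, and the engine is at rest.

\smallskip\noindent\emph{Step 5: recharging all cells.}
Let the engine be at rest with all cells spent. Open every $g_k$. Suppose that the hand is $\approx h(y)$, and that $u_k$ or $v_k$ sees both $g_k$ and the hand but not the load. Since $u_k\cup v_k$ has only $K+K^2$ agents, the target of that group is
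$$\approx\tfrac37z_k+\tfrac47h(y)=r_k(4y/7).$$
Bring the hand to the following four positions in turn, and at each of them perform the indicated move in all cells at once.
$$\begin{array}{c|c|c|c|c}
\text{hand}&\text{group}&\text{position}&\text{target}&\text{rate}\\ \hline
h(0.875)&v_k&r_k(0.28)&r_k(0.5)&1-1/K\\
h(0)&u_k&r_k(0.28)&r_k(0)&1\\
h(-0.42)&u_k&r_k(0)&r_k(-0.24)&1\\
h(-0.91)&u_k&r_k(-0.24)&r_k(-0.52)&\text{see below}
\end{array}$$
All points in the table are meant up to $\approx$. The moving group sees $g_k$, in the first two rows because $g_k$ was opened, and in the last two by \eqref{dg}. It sees the hand by \eqref{dh}, since $0.5184+0.67^2<1$. It does not see the load, by \eqref{da} and (L1). This justifies the targets.

In the last row, the distance to the center of $v_k$ runs from about $0.74$ to about $1.02$ along the segment from $u_k$ to its target. Choose the rate so that $u_k$ lands latched to $v_k$. Then $u_k\approx r_k(-0.5)$, and the cell is charged. Finally, return the hand and the carriers to rest. The whole trip takes $32$ steps of the hand, and so $68$ rings, including four for the carriers to leave and regain their rest positions. The centers of these rings are fixed in advance.

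\smallskip\noindent\emph{Step 6: conclusion.}
Follow the driven script, using Step 4 for each pull and Step 5 whenever all cells are spent. At most $M$ recharges occur.

Errors do not accumulate. The centers of the rings and the points $z_k$ are exact. The error of a carrier is bounded using only the last ring, that of the hand using the carriers, and that of a newly charged cell using the hand and $z_k$. The errors in a pull, and in the resulting spent cell, are bounded using the charged cell. So finitely many implied constants occur, and one large $K$ makes all the strict inequalities above valid. The number of agents is $O(K^5M)$.
\end{proof}

The first load below is a version of the dumbbell of Kurz \cite{kurz} and Wedin and Hegarty \cite{wh}. As in \cite{yg}, we follow it through the tensions along its chain.

\begin{lemma}\label{loads}
Let $M$ be a sufficiently large multiple of $25$. For every $0<\delta\leq1/2$ there is a $\delta$-active driven script of duration at least $(M^4+M^2\log(1/\delta))/400$.
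\end{lemma}

\begin{proof}
\emph{Case 1: $\log(1/\delta)\leq M^2$.} It suffices to reach duration $M^4/200$. Put $L=M/25$ and $y_0=-0.39-L$. The right half of the load consists of single agents at $y_0=b_0<b_1<\cdots<b_L$, a group $A$ of $M-1$ agents, and $a$. The left half is its mirror image, with $b_0$ shared. Put
$$\xi_j=1-(b_j-b_{j-1}),\quad\beta=A-b_L,\quad\sigma=x_a-A,\quad F=M\beta+\sigma.$$
Call the load \emph{admissible} if
$$0\leq\xi_j\leq\frac1{2M}\ \ (j\in[L]),\qquad\frac1{2M}<\beta\leq\frac4M,\qquad0<\sigma\leq\frac6M.$$
Then the right half of the profile is the path $b_0\cdots b_L$ together with the complete graph on $\{b_L\}\cup A\cup\{a\}$. The load is connected with diameter above $1$. Since $b_L\in[-0.41,-0.39]$ and $M\sigma+\beta\leq7$, conditions (L1) and (L2) hold. Call an admissible load \emph{wound} if $F=1$ and all $\xi_j\leq1/(8M)$. We start from any wound load.

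\emph{A wound load can wait for time $M^2/200$.} Put $\xi_*=1-F$. For the above profile, the equations of a wait are $\dot\sigma=-\sigma$ and
\begin{align*}
\dot\xi_1&=\frac{\xi_2-\xi_1}3,&\dot\xi_j&=\frac{\xi_{j-1}-2\xi_j+\xi_{j+1}}3\quad(1<j<L),\\
\dot\xi_L&=\frac{\xi_{L-1}-\xi_L}3+\frac{\xi_*-\xi_L}{M+2},&\dot\xi_*&=\frac{1-\xi_*}{M+1}+\frac{M(\xi_L-\xi_*)}{M+2}.
\end{align*}
The off-diagonal coefficients of this linear system are nonnegative, so the comparison principle applies. Zero is a subsolution, so $\xi_j,\xi_*\geq0$. With $\kappa=2/(M^2L)=50/M^3$, put
$$\bar\xi_j(t)=\frac1{8M}+\kappa\Big(t+\frac32j(j-1)\Big),\qquad\bar\xi_*=\bar\xi_L+\frac2M.$$
Each of these functions has derivative $\kappa$. Substituted in the right sides, they give $\kappa$ for $j<L$, then $2/(M(M+2))-\kappa(L-1)\leq\kappa$ for $j=L$, and at most $1/(M+1)-2/(M+2)\leq0$ in the last equation. So they form a supersolution, and they dominate the initial values. For $t\leq M^2/200$ we obtain
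$$\xi_j\leq\frac1M\Big(\frac18+\frac14+\frac3{25}\Big)<\frac1{2M},\qquad1-\frac3M\leq F\leq1.$$
Hence $1/(2M)<\beta=(F-\sigma)/M\leq1/M$. The load stays admissible, so the solution is indeed a wait.

\emph{One pull and some moves wind it again.} During the pull, repeat the following round.
\begin{enumerate}
\item Slide $a$ until $\sigma=6/M$.
\item Move $A$ to the right until $\beta=3/M$. Finitely many moves suffice, since $A$ approaches the midpoint of $b_L$ and $x_a$, which is more than $3/M$ from $b_L$.
\item Move $b_L$ to the right so that $\xi_L=0$. Its target is at least $(F-1)/(M+2)\geq1/(2M)$ to its right, so one move suffices. Now $5/(2M)\leq\beta\leq3/M$.
\item Move $b_1,\ldots,b_{L-1}$ at rate $1$. This replaces each $\xi_j$ by $(\xi_{j-1}+\xi_j+\xi_{j+1})/3$, with the convention $\xi_0=\xi_1$ and $\xi_{L+1}=\xi_L$.
\end{enumerate}
The load remains admissible. A round acts on $(\xi_j)$ by the matrix of a lazy random walk on $[L]$ killed at $L$, so all $\xi_j$ tend to $0$. End the pull after a round at which they are at most $1/(8M)$. At this point $5/2\leq F\leq4$.

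A move of $A\cup\{a\}$ at a common rate $\lambda\leq1/2$ multiplies $F$ by $1-\lambda/(M+1)$ and $\sigma$ by $1-\lambda$. Finitely many such moves bring $F$ to exactly $1$, and they keep the load admissible because $\beta=(F-\sigma)/M$. The load is now wound. Performing $M^2$ such cycles gives duration $M^4/200$.

\smallskip
\emph{Case 2: $\log(1/\delta)>M^2$.} Take $y_0=-10$. The right half of the load is a group $A$ of $M-1$ agents at $-0.41$, together with $a$ at distance $\sigma=1/(100M)$ to its right. Wait until $\sigma=2\delta$. This takes time $\log(1/(200M\delta))\geq\frac12\log(1/\delta)$. The mean of $A\cup\{a\}$ is constant during the wait, so $A$ moves right by at most $1/(100M^2)$. Then slide $a$ until $\sigma=1/(100M)$ again, and repeat. In $M^2$ cycles $A$ moves by at most $0.01$, so (L1) and (L2) hold. The driven script is $\delta$-active and has duration at least $\frac12M^2\log(1/\delta)$, which suffices.
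\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{lower}]
Let $n$ exceed a large absolute constant $n_0$, and let $M$ be the largest multiple of $25$ with $C_0M\leq n$. Lemmas \ref{engine} and \ref{loads} give a $\delta$-active script with at most $n$ agents and duration at least $c(n^4+n^2\log(1/\delta))$. It stays in the affine hull of its initial opinions, whose dimension is less than $n$, so it can be placed in $\mathbf{R}^d$. Add distant isolated agents to reach $n$ agents, and apply Lemma \ref{real} with $q=1-\gamma$.

If $n\leq n_0$, take two agents at distance $1$, isolate the others, and let every $\alpha_i(t)$ equal $\gamma\geq1/2$. The distance at time $t$ is $\gamma^t$, so $\tau_\delta\geq\log(1/\delta)/(2(1-\gamma))$. Since $\delta\leq1/2$, this suffices after decreasing $c$.
\end{proof}

On the line, the synchronous proof in \cite{bbcn} follows the leftmost agent. In the mixed model that agent can lag behind its cluster, so we follow a smoothed minimum and pay for its retreats with energy.

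\begin{proof}[\bf Proof of Theorem \ref{line}]
On the line, $x_i\leq x_j$ implies $m_i\leq m_j$. Each agent stays in the interval spanned by its component, so components never join. Call a component \emph{wide} if its diameter exceeds $1$. A component that is not wide stays complete forever. For a set $G$ of agents define
$$\psi_G(x)=\max_{s\in\mathbf{R}}\Big(s-2n\sum_{i\in G}(s-x_i)_+^2\Big),\qquad V_G(x)=\frac12+\max_{i\in G}x_i-\psi_G(x).$$
We have $0\leq\psi_G-\min_{i\in G}x_i\leq1/(8n)$, so $\diam G\leq V_G\leq\diam G+1/2$. Let $V(t)$ be the sum of $V_G(x(t))$ over the wide components at time $t$. Then $0\leq V\leq n$. If $G$ splits into $r\geq2$ components, their diameters add up to less than $\diam G-(r-1)$, so together they contribute at most $V_G$. Therefore
\begin{equation}\label{V}
V(t)-V(t+1)\geq\sum_{G\text{ wide at time }t}\big(\psi_G(x(t+1))-\psi_G(x(t))\big).
\end{equation}

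Fix a wide $G$, and let $s$ attain the maximum at time $t$. Then $\sum_{i\in G}(s-x_i)_+=\theta:=1/(4n)$. Using the same $s$ at time $t+1$, convexity gives
$$\psi_G(x(t+1))-\psi_G(x(t))\geq2n\sum_{i\in G}\lambda_i\big((s-x_i)_+^2-(s-m_i)_+^2\big).$$
By the Cauchy-Schwarz inequality, $2n\sum_{i\in G}(s-x_i)_+^2\geq1/(8n^2)$. With $D_G$ the contribution of $G$ to $D$, we claim that
\begin{equation}\label{loss}
2n\sum_{i\in G}(s-m_i)_+^2\leq\frac{2D_G}n.
\end{equation}

Let $\ell$ be a leftmost agent of $G$, and let $Q=N_\ell$. If $m_\ell\geq s$, the left side of \eqref{loss} vanishes. Otherwise $\sum_{j\in Q}(x_j-s)_+<\theta$, so the opinions of $Q$ lie in $[s-\theta,s+\theta]$. For $i\in Q$ we have $s-m_i\leq s-m_\ell\leq\theta/|Q|$. For $i\in G\setminus Q$ we have $m_i>x_\ell+1/n>s$. So the left side of \eqref{loss} is at most $1/(8n|Q|)$.

Since $G$ is wide, a rightmost agent $b$ of $Q$ sees $k\geq1$ agents outside $Q$, each more than $1-2\theta$ to its right. Hence
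$$n_bf_b\geq k(1-2\theta)-2\theta|Q|\geq k-\tfrac12\geq k/2.$$
If $k\leq|Q|$, then $b$ is dense and $w_bf_b^2\geq1/(8|Q|)$. If $k>|Q|$, then $f_b\geq1/4$. In both cases $D_G\geq1/(16|Q|)$, which proves \eqref{loss}.

Lemma \ref{drop} gives $E(Z(t)-Z(t+1)\mid\mathscr{F}_t)\geq qD/13$. With \eqref{V} and \eqref{loss}, this shows that
$$V+\frac{26\bar q}{qn}Z$$
is a nonnegative supermartingale whose conditional expected decrease is at least $q/(8n^2)$ whenever a wide component exists. It starts at no more than $14n\bar q/q$. So the expected time until no component is wide is at most $112\bar qn^3/q^2$.

From then on the components are fixed and complete. While some edge is longer than $1/2$ we have $D\geq\sum_if_i^2\geq1/8$, so by Lemma \ref{drop} this stage lasts at most $52n^2/q$ steps in expectation. Afterwards $D=W$ and $Z-W$ is constant, so
$$E(W(t+1)\mid\mathscr{F}_t)\leq(1-q/13)W(t).$$
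By Markov's inequality, the probability that $W>\delta^2$ after $t$ further steps is at most $\min(1,n^2\delta^{-2}\exp(-qt/13))$. The sum over $t$ is $O(\log(n/\delta)/q)$. Adding the three stages proves the bound. The asynchronous model is the case $q=\bar q=1/n$.
\end{proof}

\section{conclusion}
A lower bound $q$ on the conditional mean rate of every agent is enough for the mixed model to stabilize. For $\delta\leq\epsilon$, all components are then $\delta$-trivial after an expected time $O((n^4+n^2\log(\epsilon/\delta))/q)$. For $\delta\leq\epsilon/2$, the numerator is optimal up to a constant among bounds of this form that hold for all dimensions and all $q$. The examples use a dimension that grows with $n$ and a stubbornness bound very close to $1$. They do not determine the worst case for a fixed dimension $d\geq2$ or a fixed $\gamma$, and they give no new lower bound for the synchronous or the asynchronous HK model.

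\end{document}
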